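\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\T}{^{\top}}
\newcommand{\inv}{^{-1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Proof}{\noindent\emph{Proof.} }
\newcommand{\QED}{\hfill\textsc{\small qed}\par\vspace{2ex}}
\let\phi=\varphi
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bf Cramér's decomposition theorem for the\\ unified skew-normal distribution}
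\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A sum of independent unified skew-normal (SUN) variables is again SUN. We
examine the converse: must the independent summands of a SUN variable be SUN,
in analogy with Cramér's theorem for the normal distribution? The answer is
negative for every non-normal member of the family with one observed or one
latent variable. When there are at least two of each, it is positive for almost
all parameter values, and one of the two summands is then necessarily normal.
If the skewness matrix has full column rank, the answer is positive exactly when
no latent variable is independent of all the others. The main tool is a result
of separate interest: the multivariate normal distribution function is an
irreducible entire function, unless its variables split into independent groups.
Under the same condition, a multivariate normal distribution truncated to an
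orthant is indecomposable.
\end{abstract}
\vspace{2ex}

\section{The unified skew-normal distribution and its summands}
\subsection{Background, earlier work and a converse question}

The unified skew-normal distribution of \citet{AA06}, denoted
$\mathrm{SUN}_{d,m}$, describes $d$ coordinates of a normal vector when $m$
further, latent, coordinates are constrained to an orthant. Much of its appeal
comes from the properties which it shares with the normal family. One of these
is closure under convolution \citep{GDG04}, which the classical skew-normal
family lacks. Moreover, every SUN variable is itself the sum of a normal
variable and an independent linear transform of a truncated normal one.
\citet{AA20} have used this decomposition to compute the moments up to order
four and to prove log-concavity.

It is then natural to ask which other decompositions exist. For the normal
family, closure under convolution has a celebrated converse: the independent
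summands of a normal variable are normal \citep{Cra36}. The theory which grew
out of this result is presented by \citet{LO77} and \citet{Cup75}. Its best
known statements of Cramér type concern infinitely divisible laws, such as the
Poisson distribution and its convolution with the normal. Outside that class,
the work closest to ours appears to be that of \citet{MP07}. They show that a
multivariate density of the form `polynomial times normal' has only summands of
the same form, so that decomposing it is tied to factorizing a polynomial.
\citet{WAAG23} discuss non-uniqueness of the SUN parameters, but this compares
representations within the family. We are not aware of work on arbitrary
summands of a SUN variable.

For the SUN family, the role of the polynomial is taken by the $m$-dimensional
normal distribution function $\Phi_m$, regarded as a function on $\Cx^m$. For
$m=1$ it has infinitely many zeros \citep{FCC73}, hence infinitely many factors.
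We show that for $m\ge2$ it has no proper factor at all, unless its variables
split into independent groups, and that this persists on almost every plane.

In Section~\ref{s:positive} these facts are turned into theorems of Cramér type.
Section~\ref{s:negative} shows that such a theorem fails in the simplest cases,
including the classical skew-normal distribution. The analysis of the zeros of
$\Phi_m$, which is the bulk of the work, is in the Appendix.

\subsection{Notation and basic facts}

Let $\Gamma$ be a positive-definite $m\times m$ correlation matrix. Write
$\phi_m(\cdot;\Gamma)$ and $\Phi_m(\cdot;\Gamma)$ for the density and the
distribution function of $W\sim\mathrm{N}_m(0,\Gamma)$. Given $\tau\in\Real^m$,
let $U$ be distributed as $(W\mid W+\tau>0)$, and let $V\sim\mathrm{N}_d(0,I_d)$
be independent of $U$. Following \citet{AA20}, we write a $\mathrm{SUN}_{d,m}$
variable as
\begin{equation}\label{e:add}
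  Y=\xi+\Lambda U+\Psi^{1/2}V ,
\end{equation}
where $\xi\in\Real^d$, $\Lambda$ is an arbitrary $d\times m$ matrix and
$\Psi>0$. In the customary parameterization, $\Lambda=\omega\Delta\Gamma\inv$
and $\Psi=\Omega-\Lambda\Gamma\Lambda\T$. The moment generating functions are
\begin{equation}\label{e:mgf}
  M_Y(t)=\exp\left(\xi\T t+\tfrac12t\T\Psi t\right)M_U(\Lambda\T t),\qquad
  M_U(u)=\exp\left(\tfrac12u\T\Gamma u\right)
  \frac{\Phi_m(\tau+\Gamma u;\Gamma)}{\Phi_m(\tau;\Gamma)} .
\end{equation}

If $Y$ is distributed as $Y_1+Y_2$, with $Y_1$ and $Y_2$ independent, we call
these variables \emph{summands} of $Y$. As in the normal case, degenerate
summands cannot be avoided. We therefore say that \eqref{e:add} is SUN \emph{in
the wide sense} if $\Psi\ge0$ may be singular and $m$ may be zero. A variable
has \emph{Cramér's property} if all its summands are SUN in the wide sense.

Join two latent indices $j$ and $k$ when $\Gamma_{jk}\neq0$. The connected
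pieces of this graph are called \emph{blocks}, and $\Gamma$ is \emph{connected}
if there is only one. With the obvious notation for subvectors and sets of
columns, $\Lambda U=\sum_B\Lambda_BU_B$ is a sum of independent terms, one for
each block $B$.

Let $\cE$ be the class of entire functions bounded by $\exp\{C(1+|t|^2)\}$ for
some $C$. We shall also use the following consequence of integration by parts.
If $g$ is a Gaussian function on $\Real^k$ and all $\Re w_j\le0$, then, for any
non-empty set $N$ of indices,
\begin{equation}\label{e:parts}
  \prod_{j\in N}(-w_j)\int_{u>0}e^{w\T u}g(u)\dd u
  =\int_{u_{N^c}>0}\left[e^{w\T u}g(u)\right]_{u_N=0}\dd u_{N^c}
   +O\Big(1\big/\min_{j\in N}|w_j|\Big)
\end{equation}
as $\min_N|w_j|\to\infty$, uniformly in the other variables. For the same
reason, the integral on the left is always bounded by $C/\prod_j(1+|w_j|)$.

\begin{lemma}\label{l:basic}
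Let $Y$ be SUN in the wide sense.
\begin{itemize}
\item[(i)] The moment generating function of any summand of $Y$ belongs to $\cE$.
\item[(ii)] If $g,h\in\cE$ and $g/h$ is entire without zeros, then $g/h=e^q$ for
  a polynomial $q$ of degree at most two.
\item[(iii)] If $c\in\Real^m$ has $k$ non-zero entries, $r^k|M_U(\I rc)|$ has a
  finite positive limit as $r\to\infty$.
\item[(iv)] If $q$ has degree at most two and $e^{q(t)}M_U(\Lambda\T t)$ is a
  moment generating function, then $e^q$ is that of a possibly singular normal
  variable.
\end{itemize}
\end{lemma}
\Proof For real $x$ we have $M_Y(x)=M_1(x)M_2(x)$, so both factors are finite.
Jensen's inequality gives
$|M_1(x+\I y)|\le M_Y(x)\exp(-x\T\mathbb{E}Y_2)$, which is (i). Statement (ii)
is Hadamard's theorem, applied on the lines through a point where $h\ne0$.
Statement (iii) is \eqref{e:parts} for the density of $U+\tau$. In (iv), we can
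write $q(t)=\xi_1\T t+\frac12t\T\Psi_1t$ with real coefficients. If
$y\T\Psi_1y<0$ for some $y$, then (iii) makes the characteristic function
unbounded along $y$, which is impossible. \QED

\section{Theorems of Cramér type}\label{s:positive}
\subsection{The factors of the normal distribution function}

An entire function is \emph{irreducible} if it has zeros and is not the product
of two entire functions which both have zeros. Equivalently, its zero set is an
irreducible analytic hypersurface, on which it vanishes to the first order. The
next two statements are the core of the paper.

\begin{proposition}\label{p:irr}
The function $\Phi_m(\cdot;\Gamma)$ is irreducible on $\Cx^m$ if and only if
$m\ge2$ and $\Gamma$ is connected.
\end{proposition}

\begin{proposition}\label{p:plane}
Let $m\ge2$. The following holds for Lebesgue-almost all $(\Gamma,\tau,A)$, where
$A$ is a real $m\times2$ matrix. If $\Phi_m(\tau+At;\Gamma)=g(t)h(t)$ on $\Cx^2$,
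with $g,h\in\cE$, then $g$ or $h$ has no zeros.
\end{proposition}

The proofs are in Sections~\ref{a:irr} and~\ref{a:plane}; the plan for
Proposition~\ref{p:irr} is as follows. Far out in certain real directions,
$\Phi_m$ resembles the univariate function $\Phi$, so its zero set has one sheet
there for each zero of $\Phi$. We first prove that every irreducible component
of the zero set contains one of these sheets. We then prove that all the sheets
are connected to each other, and it is here that non-zero correlations are
needed.

\subsection{Blocks of full rank}

The next result lists all the decompositions. It applies when $\Lambda$ has full
column rank and no latent variable is isolated. It also applies to sums of
independent variables of this kind, for which $m$ may exceed $d$.

\begin{proposition}\label{p:blocks}
Let $Y$ be SUN in the wide sense. Suppose that every block $B$ has at least two
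elements and that each $\Lambda_B$ has full column rank. Then $Y$ is distributed
as the sum of the independent variables $Y_1$ and $Y_2$ if and only if
\[
  Y_k\stackrel{d}{=}\xi_k+\sum_{B\in\mathcal{B}_k}\Lambda_BU_B+\Psi_k^{1/2}V,
  \qquad k=1,2,
\]
where $\mathcal{B}_1$ and $\mathcal{B}_2$ are complementary sets of blocks,
$\xi_1+\xi_2=\xi$, $\Psi_1+\Psi_2=\Psi$ and $\Psi_1,\Psi_2\ge0$. In particular,
$Y$ has Cramér's property.
\end{proposition}
\Proof Sufficiency is clear. For necessity, let $M_B$ be the moment generating
function of $\Lambda_BU_B$. The map $t\mapsto\tau_B+\Gamma_{BB}\Lambda_B\T t$
sends $\Cx^d$ onto $\Cx^{|B|}$. By \eqref{e:mgf} and Proposition~\ref{p:irr}, the
zero set of $M_B$ is therefore a cylinder over an irreducible hypersurface. It is
itself irreducible, and $M_B$ vanishes on it to the first order.

The moment generating functions of the summands satisfy
\[
  M_1(t)M_2(t)=\exp\left(\xi\T t+\tfrac12t\T\Psi t\right)\prod_BM_B(t).
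\]
An entire function has a well-defined order of vanishing along each irreducible
hypersurface, and orders add under multiplication. Hence the blocks can be
divided into two sets such that $M_k/\prod_{B\in\mathcal{B}_k}M_B$ is entire
without zeros, for $k=1,2$. By Lemma~\ref{l:basic}, each of these ratios is a
normal moment generating function. Their product is that of
$\mathrm{N}_d(\xi,\Psi)$. \QED

On taking $\Lambda=I_m$ and $\Psi=0$, we obtain a property of the truncated
normal distribution.

\begin{corollary}
If $m\ge2$ and $\Gamma$ is connected, then $U$ is indecomposable for every
$\tau$: it is not distributed as a sum of two independent non-constant variables.
\end{corollary}

\subsection{An arbitrary number of latent variables}

When a block has more than $d$ elements, $M_Y$ involves only a section of
$\Phi_m$, and Proposition~\ref{p:irr} is not enough. Nevertheless, Cramér's
property remains the rule.

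\begin{proposition}\label{p:generic}
Let $d\ge2$ and $m\ge2$. For Lebesgue-almost all $(\Lambda,\tau,\Gamma)$, and for
all $\xi$ and $\Psi\ge0$, the variable \eqref{e:add} has Cramér's property. Up to
the order of the summands, its only decompositions are
\[
  Y_1\stackrel{d}{=}\xi_1+\Lambda U+\Psi_1^{1/2}V,\qquad
  Y_2\sim\mathrm{N}_d(\xi-\xi_1,\Psi-\Psi_1),\qquad 0\le\Psi_1\le\Psi .
\]
\end{proposition}
\Proof For a fixed $d\times2$ matrix $G$ of rank two, the linear map
$\Lambda\mapsto\Gamma\Lambda\T G$ is onto. By Fubini's theorem, for almost all
$(\Lambda,\tau,\Gamma)$ the conclusion of Proposition~\ref{p:plane} holds with
$A=\Gamma\Lambda\T G$ for almost every $G$.

Fix such parameters and a decomposition $M_Y=M_1M_2$. By Lemma~\ref{l:basic}, on
almost every plane through the origin one of $\log M_1$ and $\log M_2$ is a
polynomial of degree at most two. If both Taylor series had a non-zero
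homogeneous term of degree three or more, these terms would remain non-zero on
almost every plane. So one of the two functions, say $\log M_2$, has degree at
most two. Apply Lemma~\ref{l:basic}\,(iv) to $M_1$ and, with $m=0$, to $M_2$.
\QED

For these parameter values, $\Lambda U$ is indecomposable, and it is the only
indecomposable summand of $Y$, up to translation. The additive representation
\eqref{e:add} is thus singled out among all decompositions of $Y$, with no
assumption on the form of the terms.

\section{Cases where Cramér's property fails}\label{s:negative}
\subsection{Removing a pair of zeros}

In one dimension the zeros are isolated, and log-concavity allows us to remove
them in conjugate pairs.

\begin{lemma}\label{l:remove}
Let $f$ be a log-concave density on $\Real$ with entire moment generating
function $M$. Suppose that $M(a+\I b)=0$, where $b>0$, and put
$P(t)=\{(t-a)^2+b^2\}/(a^2+b^2)$. Then $M/P$ is a moment generating function.
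\end{lemma}
\Proof The function $h(x)=e^{ax}f(x)$ is log-concave and integrable, and
$\int h(x)e^{\I bx}\dd x=0$. The last equality shows that the two integrals in
\[
  k(x)=\int_0^\infty h(x-r)\sin(br)\dd r=\int_0^\infty h(x+r)\sin(br)\dd r
\]
coincide. Since $h$ is unimodal, for each $x$ one of $h(x-r)$ and $h(x+r)$ is
non-increasing in $r>0$. Hence $k\ge0$. Using the first integral for $t<a$ and
the second for $t>a$, we get
\[
  \int e^{(t-a)x}k(x)\dd x=\frac{b\,M(t)}{(t-a)^2+b^2},
\]
and the case $t=a$ follows by dominated convergence. So
$b\inv(a^2+b^2)e^{-ax}k(x)$ is a density with the required transform. \QED

\begin{lemma}\label{l:far}
If $c\in\Real^m$ is not zero, the moment generating function $M$ of $c\T U$ has
zeros with arbitrarily large imaginary part.
\end{lemma}
\Proof If $M$ had finitely many zeros, it would be a polynomial times the
exponential of a real quadratic. This contradicts Lemma~\ref{l:basic}\,(iii). It
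remains to show that each horizontal strip contains finitely many zeros.

In the notation of Section~\ref{a:cone}, $M(\lambda)$ has the same zeros as
$L(y+\lambda v)$, for some real $y$ and $v\ne0$. Let $v\in\cC(S,T)$. Then $v$ is
orthogonal to $e_j-P_Se_j$ for $j\in T$, so that
$L_{S,T}(y+\lambda v)=L_{S,T}(y)>0$. By Lemma~\ref{l:limit},
$M(s+\lambda)\ne0$ for bounded $\lambda$ and large $s>0$. The same argument
applies to $-v$. \QED

\subsection{Summands which are not log-concave}

SUN distributions are log-concave \citep[Proposition~3]{AA20}. The same is true
in the wide sense, since linear maps preserve log-concavity \citep{Pre73}. A
summand which is not log-concave therefore lies outside the family, whatever the
number of latent variables.

\begin{proposition}\label{p:fail}
Let $\Psi>0$, and suppose that $\Lambda_B$ has rank one for some block $B$. Then
$Y$ has a summand which is not log-concave. In particular, Cramér's property
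fails for every non-normal $\mathrm{SUN}_{d,m}$ variable with $d=1$ or $m=1$.
\end{proposition}
\Proof Write $\Lambda_BU_B=\gamma X$, with $\gamma\in\Real^d$ and $X=c\T U_B$.
The variable $X$ has a log-concave density. By Lemma~\ref{l:far}, $M_X$ has a
zero $a+\I b$ such that $b>0$ and $\varepsilon=\gamma\T\Psi\inv\gamma/b^2\le1$.
Put $\Sigma=\varepsilon\Psi$, so that $\gamma\T\Sigma\inv\gamma=b^2$, and define
\[
  f_1(x)=\frac{(\gamma\T\Sigma\inv x-a)^2}{a^2+b^2}\;\phi_d(x;\Sigma).
\]
This is a density with moment generating function
$M_1(t)=P(\gamma\T t)\exp(\frac12t\T\Sigma t)$, where $P$ is as in
Lemma~\ref{l:remove}. It vanishes on a hyperplane and is positive on both sides,
so it is not log-concave. By the same lemma,
\[
  \frac{M_Y(t)}{M_1(t)}=\exp\left\{\xi\T t+\tfrac12(1-\varepsilon)t\T\Psi t\right\}
  \frac{M_X(\gamma\T t)}{P(\gamma\T t)}\prod_{B'\ne B}M_{B'}(t)
\]
is a moment generating function. \QED

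Propositions~\ref{p:blocks} and~\ref{p:fail} together give an exact criterion.

\begin{corollary}
Let $\Psi>0$ and let every $\Lambda_B$ have full column rank, as is the case when
$\Delta$ has rank $m$. Then $Y$ has Cramér's property if and only if every row of
$\Gamma$ has a non-zero off-diagonal entry.
\end{corollary}

For instance, take $d=m=2$ and $\Lambda=I_2$. If $\Gamma_{12}=0$, there are
summands which are not log-concave. If $\Gamma_{12}\ne0$, however small, one
summand is normal and the other is SUN.

Our results leave one situation undecided for individual parameter values: no
$\Lambda_B$ has rank one, but some non-zero $\Lambda_B$ has linearly dependent
columns. Proposition~\ref{p:generic} shows that failures form a null set, but
does not identify it. Hence it gives no information on a prescribed
lower-dimensional subfamily, such as the probit posteriors of \citet{Dur19} with
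more observations than coefficients.

\appendix
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}
\setcounter{equation}{0}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}
\section{Appendix}

A zero of a holomorphic function is called \emph{simple} if the gradient does not
vanish there, and \emph{component} means irreducible component of the zero set.
We use three standard facts; see \citet{Chi89} and \citet{Kli91}.
\begin{itemize}
\item[(F1)] Each component is the zero set of an entire function. A simple zero
  lies on only one component. Two simple zeros lie on the same component if and
  only if they are joined by a path of simple zeros. An entire function which
  vanishes on an open piece of a component vanishes on all of it.
\item[(F2)] Let $f_n\to f$ locally uniformly, and let two simple zeros of $f$ be
  joined by a path of simple zeros. Then zeros of $f_n$ converging to these two
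  points are, for large $n$, joined by a path of simple zeros of $f_n$.
\item[(F3)] Let $v\ne0$ be real, and let $X\subset\Cx^m$ be a hypersurface which
  is not a union of complex lines parallel to $v$. Then $y+\Cx v$ meets $X$ for
  almost all $y\in\Real^m$.
\end{itemize}
Fact (F2) is the implicit function theorem, applied along the path. For (F3),
the complement of $X$ is connected and pseudoconvex, so that
$-\log\inf\{|\lambda|:y+\lambda v\in X\}$ is plurisubharmonic on it. By
assumption it is not identically $-\infty$, and the real points of a pluripolar
set have Lebesgue measure zero.

\subsection{On Gaussian integrals over a cone}\label{a:cone}

Let $Q$ be the correlation matrix obtained by rescaling $\Gamma\inv$. The map
$\Gamma\mapsto Q$ is a smooth involution which preserves the blocks. Choose unit
vectors $e_1,\dots,e_m\in\Real^m$ with $e_j\cdot e_k=Q_{jk}$, and let
$e_1^*,\dots,e_m^*$ be the dual basis. The scalar product is extended bilinearly
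to $\Cx^m$, and we write $z^2=z\cdot z$ and $z_j=z\cdot e_j$. Define
\begin{equation}\label{e:L}
  L(z)=\int_{u>0}\exp\Big\{z\cdot\sum_ju_je_j-\tfrac12\Big|\sum_ju_je_j\Big|^2\Big\}\dd u .
\end{equation}
From $\Phi_m(y;\Gamma)=\int_{u>0}\phi_m(y-u;\Gamma)\dd u$ we see that
$\Phi_m(y;\Gamma)$ is a constant multiple of $\phi_m(y;\Gamma)L(z)$, where $z$ is
a real invertible linear function of $y$. It is therefore enough to study $L$.

For $m=1$, $L$ is the function $R=\Phi/\phi$. Its zeros are non-real and simple,
since $\Phi>0$ on $\Real$ and $\Phi'$ never vanishes. There are infinitely many
of them, by Hadamard's theorem and Lemma~\ref{l:basic}\,(iii). The letter $\zeta$
always denotes a zero of $R$.

For $S\subseteq\{1,\dots,m\}$, let $P_S$ be the orthogonal projection on the span
of $\{e_k:k\in S\}$. We say that $S$ is \emph{active} at $x\in\Real^m$ if $P_Sx$
is a combination of these vectors with strictly positive coefficients. The empty
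set is always active. If all $x\cdot e_j<0$, no other set is active, because
$x\cdot P_Sx\ge0$.

For $j\notin S$, put $w_j^S(z)=(z-P_Sz)\cdot e_j$, and let $\ell_{S,j}$ be the
unit vector along $e_j-P_Se_j$. Both $w_j^S(x)$ and the coefficient of $e_j$ in
$P_{S\cup\{j\}}x$ are positive multiples of $\ell_{S,j}\cdot x$. We say that $x$
is \emph{in general position} if none of these numbers is zero.

The next expansion rests on a conic version of a polytope decomposition of
\citet[Theorem~4.1]{AG07}. For real arguments, a closely related formula is
Proposition~3.11 of \citet{Naz18}. We include the short wall-crossing proof.

\begin{lemma}\label{l:expand}
If $x=\Re z$ is in general position, then
\begin{equation}\label{e:expand}
  L(z)=\sum_{S\text{ active at }x}c_S\exp\left\{\tfrac12(P_Sz)^2\right\}J_S(z),
\end{equation}
where $c_S=(2\pi)^{|S|/2}(\det Q_{SS})^{-1/2}$ and, with $w_j=w_j^S(z)$ and $j$
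ranging outside $S$,
\[
  J_S(z)=\int\prod_j\big(\ind{u_j>0}-\ind{\Re w_j>0}\big)
  \exp\Big\{\sum_jw_ju_j-\tfrac12\Big|\sum_ju_j(e_j-P_Se_j)\Big|^2\Big\}\dd u .
\]
Moreover $|J_S|\le C/\prod_j(1+|w_j|)$, and $J_S\prod_j(-w_j)\to1$ as
$\min_j|w_j|\to\infty$.
\end{lemma}
\Proof Put $\chi_j=\ind{u_j>0}$. We claim that
\[
  \prod_{j=1}^m\chi_j=\sum_{S\text{ active at }x}\ \prod_{j\notin S}
  \big(\chi_j-\ind{w_j^S(x)>0}\big).
\]
This is clear when all $x\cdot e_j<0$. Let $x$ cross one of the hyperplanes
$\ell_{S,j}\cdot x=0$ at a point lying on no other. The term of a set depends on
the signs of $m$ independent linear forms, so at most one of these changes. The
affected sets thus come in disjoint pairs $S$, $S\cup\{j\}$. On the hyperplane
$P_Sx=P_{S\cup\{j\}}x$, so the two sets of a pair share their other $m-1$ signs.
On either side, their terms add up to $\chi_j$ times the same factor. This proves
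the claim.

Insert the claim in \eqref{e:L} and integrate over $u_k\in\Real$ for $k\in S$.
The statements on $J_S$ follow from \eqref{e:parts} and the bound after it, on
changing the sign of $u_j$ when $\Re w_j>0$. \QED

Estimates for $L$ obtained from \eqref{e:expand} will be extended by continuity,
without further mention, to points whose real part is not in general position.

Given a partition of the indices into three sets $S$, $T$ and $N$, let $\cC(S,T)$
be the cone of points
\[
  x_a=\sum_{k\in S}a_ke_k-\sum_{k\in N}a_ke_k^*,\qquad a_k>0 .
\]
Every real point belongs to one of these cones, as is seen by projecting it on
the cone generated by the $e_j$. We call $\cC(S,\emptyset)$ a \emph{chamber} and
$\cC(S,\{j\})$ a \emph{wall}. Let $L_{S,T}$ be the integral \eqref{e:L} formed
with the vectors $e_j-P_Se_j$, $j\in T$; it equals $1$ if $T$ is empty.

\begin{lemma}\label{l:limit}
As $\min_ka_k\to\infty$, locally uniformly in $z\in\Cx^m$,
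\[
  \Big(\prod_{k\in N}a_k\Big)\exp\left\{-\tfrac12\big(P_S(x_a+z)\big)^2\right\}
  L(x_a+z)\longrightarrow c_S\,L_{S,T}(z).
\]
\end{lemma}
\Proof In \eqref{e:L}, replace $u_k$ by $a_k+u_k$ for $k\in S$. With $p=P_Sx_a$
and $\bar u=\sum_ju_je_j$, the exponent becomes
\[
  \tfrac12|p|^2+p\cdot z-\sum_{k\in N}a_ku_k+z\cdot\bar u-\tfrac12|\bar u|^2 .
\]
Now replace $u_k$ by $u_k/a_k$ for $k\in N$, use dominated convergence, and
integrate over the variables indexed by $S$. \QED

From now on $m\ge2$. For a wall, the limit is a multiple of
$R(\ell_{S,j}\cdot z)$. Hence, when all the $a_k$ are large,
$L(x_a+\mu\ell_{S,j})$ has exactly one zero $\mu$ near a given $\zeta$. This zero
is simple and depends continuously on $a$. By (F1), the resulting points lie on a
single component, which we denote by
\[
  X(S,j,\zeta).
\]
By (F2), this component also contains, for large $a$, any zeros $x_a+z$ of $L$
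such that $z$ converges to a point of the hyperplane $\ell_{S,j}\cdot z=\zeta$.

\subsection{On the zeros along certain lines}

We want to show that there are no components other than the $X(S,j,\zeta)$. To
this end, we push a complex line to infinity and follow the zeros on it.

Consider a line $x(\lambda)=b+\lambda v$, with $b$ and $v$ real, which contains
real points in general position. For $\lambda=\alpha+\I\beta$ put
\[
  r=\alpha-|\beta|,\qquad t=\alpha+|\beta|,\qquad
  g_S(\lambda)=\Re\big(P_Sx(\lambda)\big)^2=P_Sx(r)\cdot x(t).
\]
The line is called \emph{regular} if there exist a chain
$T_0\subset\dots\subset T_k$, with $T_i=T_{i-1}\cup\{j_i\}$, and numbers
$-\infty=\alpha_0<\alpha_1<\dots<\alpha_{k+1}=\infty$, such that:
\begin{itemize}
\item[(a)] $T_i$ is active at $x(\alpha)$ exactly when $\alpha>\alpha_i$.
  Moreover $x(\alpha)\in\cC(T_i,\emptyset)$ for $\alpha_i<\alpha<\alpha_{i+1}$,
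  and $x(\alpha_i)\in\cC(T_{i-1},\{j_i\})$ for $1\le i\le k$.
\item[(b)] Let $h(\lambda)$ be the largest $g_{T_i}(\lambda)$ among the active
  $T_i$. At $z=sx(\lambda)$, the terms of \eqref{e:expand} with $S$ outside the
  chain are $o\{e^{s^2h(\lambda)/2}(s+s|\lambda|)^{|T_0|-m}\}$ as $s\to+\infty$,
  uniformly in $\lambda$.
\end{itemize}
A term satisfies (b) if, for some $c>0$, we have $g_S\le h-c(1+|\lambda|)$
wherever $S$ is active.

\begin{lemma}\label{l:flow}
For a regular line there is an $s_0$ with the following property. Any component
which meets $sb+\Cx v$ for some $s\ge s_0$ is one of the $X(T_{i-1},j_i,\zeta)$.
\end{lemma}
\Proof Put $\ell_i=\ell_{T_{i-1},j_i}$ and $\kappa_i=\ell_i\cdot v$, which is
positive by (a). For $z=sx(\lambda)$, let
$\mu_i=\ell_i\cdot z=s\kappa_i(\lambda-\alpha_i)$. Then
\begin{equation}\label{e:step}
  g_{T_i}-g_{T_{i-1}}=\kappa_i^2(r-\alpha_i)(t-\alpha_i).
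\end{equation}
Set $T_{k+1}=T_k$. For $j\notin T_{i+1}$, the real affine function
$w_j^{T_i}(x(\lambda))$ is negative between $\alpha_i$ and $\alpha_{i+1}$, finite
end-points included. So, for a small $\delta>0$, it is bounded away from zero and
takes no positive real value on the region
$\alpha_i-\delta\le r\le\alpha_{i+1}+\delta$. Define
\[
  A_i=c_{T_i}\exp\left\{\tfrac12(P_{T_i}z)^2\right\}\Big/
      \prod_{j\notin T_i}\big(-w_j^{T_i}(z)\big).
\]

We first locate the zeros. If $\alpha_i+\delta\le r\le\alpha_{i+1}-\delta$, then
all the $|w_j^{T_i}(z)|$ are at least $cs$. By \eqref{e:step}, $g_{T_i}$ exceeds
the value for any other active set of the chain by $c(1+|\lambda|)$. Hence
$L(z)=A_i(1+o(1))\ne0$. For large $s$, the zeros thus lie in the disjoint closed
sets $D_i=\{\lambda:|r-\alpha_i|\le\delta\}$, $1\le i\le k$.

In $D_i$, for the same reason, only $T_{i-1}$ and $T_i$ matter. Let $s\ge s_0$
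and $|\mu_i|\ge K$, where $s_0$ and $K$ are large. If $\Re\mu_i<0$, then $T_i$ is
not active and $|L-A_{i-1}|\le|A_{i-1}|/10$. Otherwise
$|L-A_{i-1}-A_i|\le(|A_{i-1}|+|A_i|)/10$. At a zero with $|\mu_i|\ge K$ we
therefore have $\Re\mu_i\ge0$, and the quantity
\[
  -\frac{A_i}{A_{i-1}}=c\,\mu_i\,e^{\mu_i^2/2}
  \prod_{j\notin T_i}\frac{w_j^{T_{i-1}}(z)}{w_j^{T_i}(z)},\qquad c>0,
\]
is within $1/2$ of $1$. In each ratio, numerator and denominator have modulus at
least $1$ and differ by at most $|\mu_i|$. Consequently
\begin{equation}\label{e:re}
  |\Re\mu_i^2|\le C\log|\mu_i| .
\end{equation}
Also, $\mu_i$ and all the ratios have bounded continuous arguments. So
$\Im\mu_i^2$ varies by at most a fixed constant along any path of zeros on which
$|\mu_i|\ge K$.

Now let a component $X$ contain $s_1x(\lambda_1)$, with $s_1\ge s_0$. Apply the
Weierstrass preparation theorem to an entire function defining $X$. Since none of
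our lines is contained in $X$, we obtain a continuous path $\lambda(s)$,
$s\ge s_1$, with $sx(\lambda(s))\in X$, which can be continued as long as it
remains bounded. The path stays in one $D_i$. By \eqref{e:re} and the sentence
after it, $\mu_i$ is bounded along the path, which therefore exists for all
$s\ge s_1$.

Along a sequence $s\to\infty$, the difference $sx(\lambda(s))-sx(\alpha_i)$
converges. By Lemma~\ref{l:limit}, its limit lies on a hyperplane
$\ell_i\cdot z=\zeta$. Thus $X$ contains a simple zero belonging to
$X(T_{i-1},j_i,\zeta)$, and the two components coincide. \QED

\begin{lemma}\label{l:ends}
Every component of the zero set of $L$ is of the form $X(S,j,\zeta)$.
\end{lemma}
\Proof We construct an open family of regular lines. Choose $v$ in general
position, with positive coefficients in the basis $(e_j)$ and with all
$v\cdot e_j>0$. This is possible because $Q$ is positive definite: otherwise the
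cone generated by the $e_j$ could be separated from its dual cone by some
$y\ne0$, and this would give $|y|^2\le0$.

Put $p_m=v$. Let $p_{m-1}$ be the projection of $p_m$ on the nearest facet of the
cone, let $p_{m-2}$ be the projection of $p_{m-1}$ on the nearest facet of that
facet, and so on, down to $p_0=0$. After a small change of $v$ there are no ties,
and each $p_j$ is in the relative interior of its face. Relabel the indices so
that $p_j=P_{T_j}v$ with $T_j=\{1,\dots,j\}$. The vectors $f_j=p_j-p_{j-1}$ are
orthogonal, with $f_j\cdot e_j>0$ and $f_j\cdot e_k=0$ for $k<j$. The choice of
the nearest facet gives
\begin{equation}\label{e:nearest}
  |p_j-P_Sp_j|>|f_j|\qquad\text{whenever } j\in S\subsetneq T_j .
\end{equation}
We claim that the line
\[
  x(\lambda)=\sum_{k=1}^m(\lambda-\alpha_k)f_k,\qquad
  \alpha_1>0,\quad\alpha_k>K\alpha_{k-1}\ \ (k\ge2),
\]
is regular if $K$ is large. Below, $c$ and $C$ are positive constants which
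depend only on $Q$ and $v$.

To check (a), observe that
\[
  P_{T_i}x(\alpha)=(\alpha-\alpha_i)p_i+\sum_{1\le k<i}(\alpha_{k+1}-\alpha_k)p_k,\qquad
  w_j^{T_i}(x(\alpha))=\sum_{i<k\le j}(\alpha-\alpha_k)\,f_k\cdot e_j .
\]
The first formula shows that $T_i$ is active exactly for $\alpha>\alpha_i$. The
second has the sign of $\alpha-\alpha_{i+1}$ when $j=i+1$. When $j>i+1$ and
$0\le\alpha\le\alpha_{i+1}$, it is negative because its last term dominates.
Finally, for $\alpha\le0$ we have $x(\alpha)\cdot e_j\le x(0)\cdot e_j<0$ for all
$j$. This proves (a).

To check (b), let $S$ be active and outside the chain; then $\alpha>0$. Put
$j=\max S$, $f=f_j$ and $p=p_{j-1}$. By homogeneity we may take $\alpha_j=1$.
Define
\[
  y(u)=up_j-f=up+(u-1)f,\qquad \psi(u)=f\cdot P_Sy(u)=au-|P_Sf|^2,
\]
where $a=f\cdot P_Sp_j$. Note that $|P_Sx(u)-P_Sy(u)|\le C/K$ for all $u$.

Since $S$ is active, $f\cdot P_Sx(\alpha)>0$, so $\psi(\alpha)\ge-C/K$. As
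$P_Sf\ne0$, this forces $a\ge c$ and $\alpha\ge c$. It follows that
\[
  t\ge c(1+|\lambda|),\qquad |r|\le t,\qquad \psi(t)\ge\tfrac12a(t-r)-C/K .
\]
By \eqref{e:step}, $h=\sum_k(r-\alpha_k)^+(t-\alpha_k)|f_k|^2$. Therefore
$h-g_S\ge D-Ct/K$, where
\[
  D=r^+t\,|p|^2+(r-1)^+(t-1)|f|^2-P_Sy(r)\cdot y(t).
\]
It suffices to show that $D\ge ct-Ct/K$. Put $q=p_j-P_Sp_j$ and $q'=f-P_Sf$, so
that $|q|>|q'|$ by \eqref{e:nearest}. There are three cases.

If $r\ge1$, then
$D=(rq-q')\cdot(tq-q')\ge(r|q|-|q'|)(t|q|-|q'|)\ge ct$.

If $0\le r<1$, then
\[
  D=r\left\{t|p|^2-P_Sp\cdot y(t)\right\}+(1-r)\psi(t).
\]
For $t\ge1$, the expression in braces is at least $ct$, by the previous
inequality with $r=1$. For $t<1$, it equals $t|q-q'|^2+(1-t)\psi(1)$, and
$\psi(1)\ge\psi(\alpha)\ge-C/K$. Hence $D\ge c(t-r+r^2)-C/K$. This is enough,
since $t\ge c$ and one of $t-r$ and $r$ is at least $t/2$.

If $r<0$, then $D=\psi(t)+|r|\,v\cdot P_Sy(t)$. Since $S$ is active and all
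$v\cdot e_k>0$, we have $v\cdot P_Sx(\alpha)>0$. So
$v\cdot P_Sy(t)\ge v\cdot P_Sy(\alpha)\ge-C/K$, and the bound follows. This
proves the claim.

The points $b=-\sum_k\alpha_kf_k$ obtained in this way fill an open cone. The
function $L$ does not vanish identically on any line parallel to $v$, by
Lemma~\ref{l:limit}, because $v$ lies in a chamber. By (F3) and Fubini's theorem,
any given component meets $sb+\Cx v$ for some such $b$ and almost all $s>0$. Now
apply Lemma~\ref{l:flow}. \QED

\subsection{On irreducibility: proof of Proposition~\ref{p:irr}}\label{a:irr}

We use the fact that the curve
\begin{equation}\label{e:curve}
  \{(\mu,w)\in\Cx^2: R(\mu)=\varepsilon e^w\},\qquad\varepsilon>0,
\end{equation}
consists of simple zeros of its equation and is connected. Indeed, it is a
covering of the connected set $\{R\ne0\}$, and a loop around one zero of $R$ adds
$2\pi\I$ to $w$.

\begin{lemma}\label{l:two}
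If $m=2$ and $\rho=e_1\cdot e_2\ne0$, then $L$ is irreducible.
\end{lemma}
\Proof Put $S=\emptyset$ if $\rho>0$, and $S=\{1\}$ if $\rho<0$. We first show
that every component is one of the $X(S,2,\zeta)$, by finding a regular line
which crosses only one wall.

For $\rho>0$, take the line $(z_1,z_2)=(-1,\lambda)$. Only $\emptyset$ and
$\{2\}$ are ever active, and the line is regular with $\alpha_1=0$.

For $\rho<0$, take $(z_1,z_2)=(1,\lambda)$. Condition (a) holds for the chain
$\{1\}\subset\{1,2\}$, with $\alpha_1=\rho$, and
\[
  h=1+(r-\rho)^+(t-\rho)/(1-\rho^2).
\]
The term of $\emptyset$ is at most $C/\{(1+s)(1+s|\lambda|)\}$, which satisfies
(b) because $h\ge1$. The set $\{2\}$ is active for $\alpha>0$, and then
$h-g_{\{2\}}=h-rt\ge1+|\rho|t$. So this line is regular too.

For fixed $z_1$, $L$ is the Laplace transform of the non-zero function
$e^{-u^2/2}R(z_1-\rho u)$, $u>0$. Hence no component is a line $z_1=$ constant.
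Our first assertion follows from (F3) and Lemma~\ref{l:flow}.

It remains to show that $X(S,2,\zeta)$ does not depend on $\zeta$. Let $\mu$ stay
in a compact set and $|\lambda|\to\infty$. In both cases, $L$ multiplied by a
non-vanishing function has the form
\begin{equation}\label{e:twoterm}
  R(\mu)-E(\lambda)\{1+o(1)\}+o(1).
\end{equation}

For $\rho>0$, put $(z_1,z_2)=(\lambda,\mu)$ and multiply \eqref{e:expand} by
$-\lambda$. By \eqref{e:parts}, the terms of $\emptyset$ and $\{2\}$ together
give $R(\mu)+o(1)$. The set $\{1,2\}$ is active only for bounded $\Re\lambda$,
and then its term is negligible. The term of $\{1\}$ gives
\[
  E(\lambda)=\ind{\Re\lambda>0}\,\sqrt{2\pi}\,\rho\inv e^{\lambda^2/2}.
\]

For $\rho<0$, put $z=\lambda e_1+\mu\ell_{\{1\},2}$ with
$|\arg\lambda|\le\pi/3$, and multiply by $(1-\rho^2)^{1/2}\phi(\lambda)$. The
terms of $\{1\}$ and $\{1,2\}$ together give exactly $R(\mu)$. The set $\{2\}$ is
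not active. The term of $\emptyset$ gives
\[
  E(\lambda)=(1-\rho^2)^{1/2}\,|\rho|\inv\lambda^{-2}\phi(\lambda).
\]

Given $\zeta$ and $\zeta'$, take $\varepsilon>0$ so small that $R(\mu)=E$ has
exactly one root in a small disc around each of them whenever
$|E|\le2\varepsilon$. There are points $\lambda_n\to\infty$ with
$\arg\lambda_n\to\pi/4$ and $E(\lambda_n)=\varepsilon$. Join $\lambda_n$ along
the circle $|\lambda|=|\lambda_n|$, in the upper half-plane, to the negative real
axis if $\rho>0$, and to the positive real axis if $\rho<0$. On this arc
$|E|\le\varepsilon$. By Rouché's theorem, for large $n$ the function
\eqref{e:twoterm} has one simple zero in each disc, all along the arc. At the
real end, these zeros belong to $X(S,2,\zeta)$ and $X(S,2,\zeta')$, so they do at
$\lambda_n$ as well.

Finally put $\lambda=\lambda_n+\mathrm{sign}(\rho)\,w/\lambda_n$. Then
\eqref{e:twoterm} converges locally uniformly to $R(\mu)-\varepsilon e^w$. Since
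\eqref{e:curve} is connected, (F2) gives $X(S,2,\zeta)=X(S,2,\zeta')$. There is
thus one component, and it contains simple zeros. \QED

\noindent\emph{Proof of Proposition~\ref{p:irr}.}
Let $\Gamma$ be connected. By Lemma~\ref{l:two} we may assume that $m\ge3$. Take
a set $S$ and distinct $i,j\notin S$. Up to a constant, $L_{S,\{i,j\}}$ is the
two-dimensional function \eqref{e:L} for the unit vectors $\ell_{S,i}$ and
$\ell_{S,j}$, composed with the projection on their plane. For a large fixed
$a'$, it has simple zeros close to
\[
  z'=\zeta\ell_{S,i}-a'e_j^*\qquad\text{and}\qquad
  z''=\zeta\ell_{S\cup\{j\},i}+a'e_j .
\]
If $x_a\in\cC(S,\{i,j\})$, then $x_a-a'e_j^*\in\cC(S,\{i\})$ and
$x_a+a'e_j\in\cC(S\cup\{j\},\{i\})$. So, for large $a$, the corresponding zeros
of $L(x_a+\cdot)$ lie on $X(S,i,\zeta)$ and $X(S\cup\{j\},i,\zeta)$.

The two zeros of $L_{S,\{i,j\}}$ are joined by a path of simple zeros. If
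$\ell_{S,i}\cdot\ell_{S,j}\ne0$, this follows from Lemma~\ref{l:two}. Otherwise
the function is a multiple of $R(\ell_{S,i}\cdot z)R(\ell_{S,j}\cdot z)$, and we
use the segment from $z'$ to $z''$; on it the first argument equals $\zeta$ and
the second is real. By Lemma~\ref{l:limit} and (F2),
\[
  X(S,i,\zeta)=X(S\cup\{j\},i,\zeta).
\]
Hence $X(S,i,\zeta)=X(\emptyset,i,\zeta)$ for every $S$ not containing $i$.

If $Q_{ij}\ne0$, the same argument with $S=\emptyset$ and Lemma~\ref{l:two} give
$X(\emptyset,i,\zeta)=X(\emptyset,j,\zeta')$ for all $\zeta$ and $\zeta'$. As $Q$
is connected, all the $X(S,i,\zeta)$ coincide. By Lemma~\ref{l:ends} there is
only one component, and it contains simple zeros. So $L$ is irreducible.

Conversely, $\Phi$ has infinitely many zeros, so it is not irreducible. If there
are several blocks, $\Phi_m$ is the product of their distribution functions, each
of which has zeros. \QED

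\subsection{On plane sections: proof of Proposition~\ref{p:plane}}\label{a:plane}

Along a line, $L$ behaves like a sum of exponentials, and its distant zeros are
found by balancing the two largest terms, as in \citet{Lan31}. We connect these
zeros through points where three terms balance, a device familiar in tropical
geometry \citep{Mik04}. The next lemma will exclude a balance of four terms. In
this subsection $p_S=P_Sv$, and $v$ is parameterized by the numbers
$v_j=v\cdot e_j$. All the $p_S$ lie on the sphere with diameter $[0,v]$.

\begin{lemma}\label{l:four}
For almost all $(Q,v)$, any four of the points $(p_S,|S|)\in\Real^{m+1}$ are
affinely independent.
\end{lemma}
\Proof The coefficients of $p_S$ in the basis $(e_j)$ are rational in $(Q,v)$, so
one example suffices for each four distinct sets. For $Q=I_m$ the $p_S$ are
vertices of a box. Four of them are affinely independent unless they form a
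parallelogram. In that case the sets are $S$, $S\triangle F$, $S\triangle F'$ and
$S\triangle F\triangle F'$, with $F$ and $F'$ disjoint and non-empty.

Choose $i\in F$ and $j\in F'$. Let $Q$ differ from $I_m$ only by
$Q_{ij}=Q_{ji}=1/2$, and let $v$ be in general position. The four points project
on the plane of $e_i,e_j$ to $0$, $p_{\{i\}}$, $p_{\{j\}}$, $p_{\{i,j\}}$. Let
$a_0,a_i,a_j,a_{ij}$, with sum zero, be the corresponding coefficients of a
non-trivial affine relation.

If $F$ has a second element, its coordinate gives $a_i+a_{ij}=a_0+a_j=0$. Then
$p_{\{j\}}$ is parallel to $p_{\{i,j\}}-p_{\{i\}}$, so $e_i\cdot e_j=0$, which is
false. The same applies to $F'$. If both are singletons, the last coordinate
gives $a_0=a_{ij}$, and this number is not zero. The centre $\frac12p_{\{i,j\}}$
of the circle through the four projections then lies on the chord from
$p_{\{i\}}$ to $p_{\{j\}}$. Again $e_i\cdot e_j=0$, a contradiction. \QED

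\noindent\emph{Proof of Proposition~\ref{p:plane}.}
For $m=2$ the statement follows from Proposition~\ref{p:irr}, so let $m\ge3$. We
may assume that no entry of $Q$ is zero; then $L$ is irreducible. The property in
question depends only on $Q$ and on a real affine plane $y^0+\Pi$, where $\Pi$ is
a linear plane. By Montel's theorem, the parameters for which it fails form a
countable union of closed sets, so Fubini's theorem applies.

\medskip\noindent\emph{Step 1: choice of a direction in $\Pi$.}
Call a vector $v$ in general position \emph{good} if neither $v$ nor $-v$ has
exactly two active sets. Since $\{j\}$ is active when $v_j>0$, the vector is good
if the number of positive $v_j$ is neither $1$ nor $m-1$. For almost every $\Pi$,
this number changes by one at a time as $v$ rotates to $-v$ within $\Pi$, so it
takes the value $\lfloor m/2\rfloor$. Thus $\Pi$ contains a good vector if
$m\ge4$.

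Let $m=3$. A vector with all $v_j>0$ is good. If $\Pi$ contains none, then,
outside a null set of planes, a non-zero vector of $\Pi$ with one zero coordinate
has the other two of opposite signs. Suppose that some entry of $Q$ is negative,
say $Q_{23}$. Take $v\in\Pi$ with $v_1>0>v_3$ and $v_2$ small and positive. Then
$\emptyset,\{1\},\{2\}$ are active at $v$, and $\emptyset,\{3\},\{2,3\}$ are
active at $-v$, so $v$ is good. In the remaining case all entries of $Q$ are
positive. We then take $v\in\Pi$ with $v_1>0>v_2$ and $v_3=0$, and call it
\emph{special}.

For either type of vector, the map $(v,b)\mapsto\mathrm{span}(v,b)$ is smooth and
almost everywhere a submersion. So it suffices to prove the conclusion for
\[
  F(s,\lambda)=L(y^0+sb+\lambda v),
\]
for almost all $Q$, almost all good or special $v$, and almost all real $y^0$ and
$b$. For good $v$ we may assume the conclusion of Lemma~\ref{l:four}, and that
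the numbers $|p_S|$ are distinct. No three of the $p_S$ are then collinear, since
they lie on a sphere.

\medskip\noindent\emph{Step 2: the zeros on a line.}
Let $y$ stay in a compact subset of $\Cx^m$, and let
$\lambda=\alpha+\I\beta\to\infty$. We treat the quadrant $\alpha,\beta\ge0$; the
others follow by conjugation and by changing $v$ to $-v$. For good $v$,
\begin{equation}\label{e:expsum}
  L(y+\lambda v)=\sum_{S\text{ active at }v}e^{\theta_S}
  +o\big(\max_S|e^{\theta_S}|\big),
\end{equation}
where
\[
  \theta_S=\tfrac12\lambda^2\,p_S\cdot v+\lambda\,p_S\cdot y+(|S|-m)\log\lambda
  +\tfrac12(P_Sy)^2+\text{constant}.
\]
Indeed, for $\alpha\ge|\lambda|/2$ the active sets in \eqref{e:expand} are those
of $v$. For $\alpha\le|\lambda|/2$, all terms except that of $\emptyset$ are
negligible.

Put $u=\alpha-\beta$. When $|u|$ is large a single term dominates, because the
numbers $p_S\cdot v=|p_S|^2$ are distinct. For bounded $u$,
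\begin{equation}\label{e:trop}
  \Re\theta_S=\alpha\,p_S\cdot(uv+\Re y-\Im y)+O(\log\alpha).
\end{equation}
For almost all $y^0$, the maximum of $p_S\cdot(y^0+uv)$ over the active sets is
attained by exactly two sets $S,T$ at each break point $u$. Order them so that
$|p_S|>|p_T|$. The function $\theta_S-\theta_T$ is univalent in $\lambda$ far out
near the diagonal. By Rouché's theorem, for $y$ in a complex neighbourhood of
$y^0$, the distant zeros form one sequence for each break point, given by
\[
  \theta_S-\theta_T=(2n+1)\pi\I+o(1),\qquad n\to\infty .
\]
They are simple, holomorphic in $y$, and of modulus comparable to $\sqrt n$.

For special $v$ and $\alpha\ge|\lambda|/2$, the active sets are $\emptyset$,
$\{1\}$ and possibly $\{3\}$, because the entries of $Q$ are positive. As in
\eqref{e:twoterm}, with $z=y+\lambda v$ and a constant $c>0$, we have throughout
the quadrant
\begin{equation}\label{e:special}
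  z_1z_2\,L(z)=R(z_3)-c\,e^{z_1^2/2}\{1+o(1)\}+o(1).
\end{equation}
Here $z_3$ does not depend on $\lambda$, and $R(z_3)\ne0$ for $y$ near $y^0$.
There is thus one sequence of distant zeros, with the same properties.

In both cases at least one quadrant carries a sequence. Hence the derivative
$\partial_vL$ does not vanish identically on the irreducible zero set of $L$, and
$\{L=\partial_vL=0\}$ has codimension at least two. The lines parallel to $v$
which meet this set fill a pluripolar set. So, for almost all $y^0$, \emph{all}
the zeros of $\lambda\mapsto L(y+\lambda v)$ are simple, and are given by
holomorphic functions $\lambda_a(y)$ on a fixed ball $\mathcal{N}$ around $y^0$.
The label $a$ ranges over a set $\mathcal{I}$ consisting of finitely many
sequences and a finite set.

\medskip\noindent\emph{Step 3: connecting the zeros of a sequence.}
We show that, for almost all $(y^0,b)$, consecutive distant zeros of a sequence
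on the line $s=0$ are joined by a path of simple zeros of $F$.

For special $v$, use $(z_1,z_3)$ as coordinates on the plane and put
$z_1=(4\pi\I n+2w)^{1/2}$. As $n\to\infty$, \eqref{e:special} converges to
$R(z_3)-ce^w$. The assertion follows from (F2) and the connectedness of
\eqref{e:curve}.

For good $v$, consider the affine functions $h_S(s,u)=p_S\cdot(y^0+sb+uv)$ on
$\Real^2$, for active $S$. For almost all $(y^0,b)$, no three of their gradients
are collinear, and four of the functions agree at a point only if the four $p_S$
are coplanar. To see the latter, note that otherwise the four linear forms agree
on a subspace of codimension three, which almost every affine plane misses.

Let $S,T$ be the pair belonging to the sequence. The set on which $h_S$ and $h_T$
are both maximal is an interval of a line, parameterized by $s$, with $s=0$ in
its interior. Since $v$ is good there is a third active set, so this interval has
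an end-point $(s^*,u^*)$. We may suppose that $s^*>0$.

For $0\le s\le s^*+1$ and $y=y^0+sb$, let $\tilde\lambda_n(s)$ be the exact
solution of $\theta_S-\theta_T=(2n+1)\pi\I$. Fix a large $K$. Let $s_n$ be the
first $s$ at which, along this solution,
\[
  \max_{S'\ne S,T}\Re(\theta_{S'}-\theta_S)=-K .
\]
By \eqref{e:trop}, $s_n$ exists for large $n$ and tends to $s^*$. A bounded
change of $\theta_S-\theta_T$ produces bounded changes of all the $\theta_{S'}$.
So, for $0\le s\le s_n$, Rouché's theorem gives one simple zero of $F(s,\cdot)$
near each of $\tilde\lambda_n(s)$ and $\tilde\lambda_{n+1}(s)$. These form two
paths, which start at the $n$th and $(n+1)$th zeros of the sequence.

To join the ends of the paths, put $\nu=\tilde\lambda_n(s_n)$ and
$(s,\lambda)=(s_n+\sigma/\nu,\ \nu+\eta/\nu)$. Divide $F$ by the value of
$e^{\theta_S}$ at $\sigma=\eta=0$. By \eqref{e:expsum}, every subsequence has a
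further subsequence converging locally uniformly to a function
\[
  \sum_{S'}\gamma_{S'}\exp\{p_{S'}\cdot(\sigma b+\eta v)\},
\]
with at least three non-zero coefficients. Each set with $\gamma_{S'}\ne0$ is
maximal at $(s^*,u^*)$.

If there were four such sets, their points would be coplanar. There would then be
a non-trivial relation $\sum a_{S'}p_{S'}=0$ with $\sum a_{S'}=0$, and so
\[
  \sum a_{S'}\Re\theta_{S'}=\Big(\sum a_{S'}|S'|\Big)\log|\nu|+O(1).
\]
The left side is bounded, whereas $\sum a_{S'}|S'|\ne0$ by Lemma~\ref{l:four}.
Hence there are exactly three terms. In suitable affine coordinates, the limit
equation is $1+e^w+e^{w'}=0$. Its zeros are simple and form a connected set, by
the argument given for \eqref{e:curve}. Fact (F2) completes this step.

\medskip\noindent\emph{Step 4: from the planes to the whole space.}
Fix $Q$, $v$ and $y^0$. Suppose that $F=gh$ with $g,h\in\cE$, and let
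$\mathcal{A}\subseteq\mathcal{I}$ be the set of labels of the zeros of
$g(0,\cdot)$. Along a path of simple zeros of $F$, it is always the same factor
which vanishes. This has two consequences. First, for small $s$ the zeros of
$g(s,\cdot)$ are the $\lambda_a(y^0+sb)$ with $a\in\mathcal{A}$. Second, by
Step~3, for almost all $b$ each sequence is eventually inside or eventually
outside $\mathcal{A}$. This leaves only countably many possible sets
$\mathcal{A}$.

For each of them define
\[
  \Theta(y+\lambda v)=L(y+\lambda v)^3\sum_{a\in\mathcal{A}}\{\lambda_a(y)-\lambda\}^{-3},
  \qquad y\in\mathcal{N},\ \lambda\in\Cx .
\]
The series converges, and $\Theta$ is a well-defined holomorphic function on
$\mathcal{N}+\Cx v$. On the sheet $\lambda=\lambda_a(y)$ it equals
$-(\partial_vL)^3\ne0$ if $a\in\mathcal{A}$, and it vanishes if
$a\notin\mathcal{A}$. If $b$ admits a factorization with the set $\mathcal{A}$,
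Hadamard's theorem gives, for small $s$,
\[
  \Theta(y^0+sb)=-\tfrac12\,h^3g^3\,
  \frac{\partial^3\log g}{\partial\lambda^3}\bigg|_{\lambda=0}.
\]
The right side is a polynomial in $g$, $h$ and derivatives of $g$, so it is entire
in $s$. Expand $\Theta(y^0+y)=\sum_nH_n(y)$ in homogeneous polynomials. We have
shown that $|H_n(b)|^{1/n}\to0$.

Suppose that this holds for a set of real $b$ of positive measure. By Egorov's
theorem it holds uniformly on a compact set of positive measure. The multivariate
Remez inequality \citep{BG73} bounds a polynomial of degree $n$ on any fixed real
ball by $C^n$ times its maximum on such a set, with $C$ independent of the
polynomial. A bound of the same form follows on the complex unit ball. Hence
$\Theta$ extends to an entire function. Since $L$ is irreducible, (F1) shows that
$\Theta$ cannot vanish on some sheets and not on others. Therefore $\mathcal{A}$
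is empty or equal to $\mathcal{I}$.

By countability, for almost all $b$ every factorization has
$\mathcal{A}=\emptyset$ or $\mathcal{A}=\mathcal{I}$. So one factor, say $g$, has
no zeros when $s$ is small. By (F3), its zero set is a union of lines parallel to
$v$. But $v$ lies in a chamber, which is $\cC(\{1\},\emptyset)$ in the special
case, and Lemma~\ref{l:limit} shows that $L$ does not vanish identically on any
such line. Hence $g$ has no zeros. \QED

\end{document}
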